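# The Approximation Power of Feedforward Neural Networks with Inexact Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study feedforward networks whose weights must work for every activation function within uniform distance $\eta$ of a nominal one. First, for every continuous activation function we determine an exact threshold on $\eta$. Below it, every continuous function can be approximated to arbitrary accuracy. At or above it, only affine functions can. For the sigmoid, and for every continuous squashing function, the threshold is $1/4$. Second, we show that below this threshold all squashing functions and all positive values of $\eta$ require the same size and depth, up to constant factors. Third, we determine what an error $\varepsilon$ costs for these activations. Every non-affine Lipschitz function needs depth $\Theta(\log(1/\varepsilon))$ when the width is unrestricted. Every strongly convex function of $n$ variables needs $\Omega(n\log^2(1/\varepsilon))$ hidden units, and quadratic functions attain this bound.

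## 1. Introduction

Feedforward networks with enough hidden units approximate every continuous function (Hornik et al., 1989; Leshno et al., 1993). The weights that do so are tuned to the activation function, which is taken to be known exactly. A quantized or analog implementation, however, delivers only a nearby function.

Mehrabi, Tchamkerten and Yousefi (2018) investigated two questions about general feedforward networks, in which connections may skip layers. The first is how many hidden units are needed to reach an error $\varepsilon$, notably for strongly convex functions. The second is how far the output moves when the activation function is changed and the weights are kept. Their bound on this movement is proportional to the distance $\eta$ between the two activation functions and exponential in the depth. It leaves open whether a network can be more accurate than its units.

This paper joins the two questions. We fix $\eta>0$ and ask for one choice of weights that reaches error $\varepsilon$ under every activation function within distance $\eta$ of the nominal function $\sigma$.

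Our first contribution (Theorem 1) is a necessary and sufficient condition for this to be possible for all $\varepsilon$. It holds for every continuous $\sigma$ and has the form $\eta<\eta^*(\sigma)$, where $\eta^*(\sigma)$ measures how far $\sigma$ is from affine on triples of points. For example, sigmoid units that may each be wrong by $0.24$ suffice for any accuracy. If they may be wrong by $0.25$, every non-affine function has a positive error floor.

Our second contribution (Theorems 2–4) concerns the cost of this tolerance for squashing functions. Up to constant factors, the cost depends neither on the activation function nor on $\eta$, and we give matching upper and lower bounds on depth and on size. The size lower bound for strongly convex functions is of order $n\log^2(1/\varepsilon)$. This is more than a count of linear pieces can give, and we prove it by a volume argument in the joint space of inputs and unit outputs.

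Section 2 sets up the model and Section 3 states the results. Section 4 relates them to the literature. The proofs are in Section 5.

## 2. Preliminaries

Let $\mathcal R\subset\mathbb R^n$ be compact and convex with non-empty interior. Target functions $g:\mathcal R\to\mathbb R$ and nominal activation functions $\sigma:\mathbb R\to\mathbb R$ are continuous. We call $\sigma$ a *squashing function* if it is also non-decreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$.

**Definition 1 (Network).** A network $f$ of *size* $N$ consists of affine functions
$$z_j(x,y_1,\dots,y_{j-1}),\quad 1\le j\le N,\qquad\text{and}\qquad F(x,y_1,\dots,y_N).$$
With activation function $\sigma$, hidden unit $j$ outputs $y_j=\sigma(z_j)$, and the network outputs $f_\sigma(x)=F(x,y)$. The non-zero coefficients are the connections. The *depth* $d_f$ is the length of a longest path from an input to a hidden unit, or $0$ if there is none. The network is *layered* if all paths from an input to the output have the same length.

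As in Mehrabi et al. (2018), the weighted sums are exact and only the activation function is in doubt. We put no bound on the weights. Since connections may skip layers, affine combinations and compositions of networks need no additional units.

**Definition 2 (Robust approximation).** For $\eta>0$ let
$$\operatorname{err}_{\sigma,\eta}(f,g)=\sup_{\tilde\sigma:\ \|\tilde\sigma-\sigma\|_\infty\le\eta}\ \sup_{x\in\mathcal R}|f_{\tilde\sigma}(x)-g(x)|.$$
We write $S_{\sigma,\eta}(g,\varepsilon)$ for the smallest size, and $D_{\sigma,\eta}(g,\varepsilon)$ for the smallest depth, of a network with $\operatorname{err}_{\sigma,\eta}(f,g)\le\varepsilon$.

Here all units share the same unknown $\tilde\sigma$. It is easier to work with units that err separately.

**Definition 3 (Run).** An *$\eta$-run* of $f$ is a point $(x,y)\in\mathbb R^{n+N}$ such that $|y_j-\sigma(z_j(x,y))|\le\eta$ for all $j$. The value $F(x,y)$ is then a *possible output* at $x$. The network *computes $g$ within $\varepsilon$* on a set $K$ if every possible output at every $x\in K$ is within $\varepsilon$ of $g(x)$.

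The possible outputs on a compact set are bounded. If $f$ computes $g$ within $\varepsilon$ on $\mathcal R$, then clearly $\operatorname{err}_{\sigma,\eta}(f,g)\le\varepsilon$. The converse holds once duplicate units are merged.

**Lemma 1.** *If $\operatorname{err}_{\sigma,\eta}(f,g)\le\varepsilon$, then a network of no larger size and depth computes $g$ within $\varepsilon$ on $\mathcal R$. It is layered if $f$ is.*

*Proof.* If $z_i$ and $z_j$, $i<j$, are the same affine function, then $y_i=y_j$ under every activation function. Delete unit $j$ and use $y_i$ in its place. Every new path corresponds to an old one of the same length. Repeating this, we may assume that the functions $z_j$ are distinct.

The equations $y_j=\sigma(z_j)+e_j$ define a homeomorphism $(x,e)\mapsto(x,y)$ of $\mathbb R^{n+N}$. The runs over $\mathcal R$ are the image of $\mathcal R\times[-\eta,\eta]^N$, so this set is the closure of its interior. Each equation $z_i=z_j$ defines a hyperplane or the empty set. Hence the runs on which the numbers $z_1,\dots,z_N$ are distinct are dense among all runs. Such a run is produced by a single $\tilde\sigma$: add to $\sigma$ smooth bumps with disjoint supports and with heights $e_j$ at the points $z_j$. Thus $|F-g|\le\varepsilon$ on a dense set of runs, and by continuity on all of them. ∎

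Our constructions therefore tolerate arbitrary errors of size $\eta$ in each unit, while our lower bounds hold even against one smooth perturbation common to all units.

## 3. Main Results

For $0<\lambda<1$ and a function $\phi$ on a convex set, let
$$\Delta_\lambda\phi(a,b)=\phi\big((1-\lambda)a+\lambda b\big)-(1-\lambda)\phi(a)-\lambda\phi(b),\qquad J_\lambda(\phi)=\sup_{a,b}|\Delta_\lambda\phi(a,b)|.$$

**Theorem 1 (Threshold).** *Let $\sigma$ be any continuous function, let $\eta>0$, and define*
$$\eta^*(\sigma)=\frac12\inf_{0<\lambda<1}J_\lambda(\sigma)\in[0,\infty].$$

1. *If $\eta<\eta^*(\sigma)$, then $\inf_f\operatorname{err}_{\sigma,\eta}(f,g)=0$ for every continuous $g$.*
2. *If $\eta\ge\eta^*(\sigma)$, then $\inf_f\operatorname{err}_{\sigma,\eta}(f,g)=0$ only if $g$ is affine.*

The threshold is finite exactly when $\sigma$ is an affine function plus a bounded one (Lemma 2). It is thus infinite for ReLU, softplus and GELU.

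For a squashing function, write $c=(1-\lambda)a+\lambda b$, so that
$$\Delta_\lambda\sigma(a,b)=(1-\lambda)\big(\sigma(c)-\sigma(a)\big)-\lambda\big(\sigma(b)-\sigma(c)\big).$$
The two increments have the same sign and modulus at most $1$, and either can approach $1$ while the other approaches $0$. Hence $J_\lambda(\sigma)=\max(\lambda,1-\lambda)$ and
$$\eta^*(\sigma)=1/4.$$
For $1/4\le\eta<1/2$, each continuous $\tilde\sigma$ within $\eta$ of $\sigma$ is bounded and non-constant, so it is a universal activation function by itself. What fails in this range is the existence of common weights.

The next theorem shows that, below the threshold, the choice of squashing function and of $\eta$ affects only constant factors.

**Theorem 2 (Invariance).** *Let $\sigma_1,\sigma_2$ be squashing functions and let $\eta_1,\eta_2\in(0,1/4)$. There is a constant $C=C(\sigma_1,\eta_1,\sigma_2,\eta_2)$ such that, for all $n$, $\mathcal R$, $g$ and $\varepsilon$,*
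$$S_{\sigma_2,\eta_2}(g,\varepsilon)\le C\,S_{\sigma_1,\eta_1}(g,\varepsilon),\qquad D_{\sigma_2,\eta_2}(g,\varepsilon)\le C\,D_{\sigma_1,\eta_1}(g,\varepsilon).$$

For instance, a sigmoid network that tolerates $\eta=2^{-32}$ can be rebuilt to tolerate $\eta=0.24$, with the same accuracy and a constant factor in size and depth.

In the rest of this section $\sigma$ is a squashing function, $0<\eta<1/4$ and $\mathcal R=[0,1]^n$. We drop the subscripts $\sigma,\eta$. Asymptotic notation refers to $\varepsilon\to0$ with everything else fixed.

**Theorem 3 (Depth).** *Let $\rho(g)$ be the uniform distance from $g$ to the affine functions. Every network $f$ satisfies*
$$\operatorname{err}(f,g)\ge(2\eta)^{d_f}\rho(g),$$
*and every layered network satisfies $\operatorname{err}(f,g)\ge2\eta\,\rho(g)$. If $g$ is Lipschitz and not affine, then*
$$D(g,\varepsilon)=\Theta\big(\log(1/\varepsilon)\big).$$

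So depth can reduce the effect of the mismatch exponentially, and no faster. Width cannot replace depth, and connections that skip layers are indispensable.

Recall that $g$ is strongly convex with parameter $\mu>0$ if $g(x)-\frac\mu2\|x\|_2^2$ is convex.

**Theorem 4 (Size).** *There is an absolute constant $c>0$ such that every strongly convex $g$ satisfies*
$$S(g,\varepsilon)\ge c\,\eta\,n\ln^2(1/\varepsilon)$$
*for all sufficiently small $\varepsilon$. Conversely, there is a constant $C(\sigma,\eta)$ such that every quadratic polynomial $g$ satisfies $S(g,\varepsilon)\le C(\sigma,\eta)\,n\ln^2(1/\varepsilon)$ for all sufficiently small $\varepsilon$.*

For example, the smallest robust network for $g(x)=x\cdot x$ has $\Theta(n\log^2(1/\varepsilon))$ hidden units, with constants independent of $n$.

**Corollary 1.** *Let $g$ be non-affine. If $g$ is piecewise linear, then $S(g,\varepsilon)=\Theta(\log(1/\varepsilon))$. If $g\in C^2$, then $S(g,\varepsilon)=\Omega(\log^2(1/\varepsilon))$, and this order is attained whenever $g$ is a polynomial.*

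For smoothness classes we obtain the exponent, with a logarithmic gap between the bounds.

**Corollary 2.** *Let $\mathcal B_s$ be the unit ball of $C^s([0,1]^n)$, where $s\ge1$ is an integer. There are constants $c,C>0$, depending on $n,s,\sigma,\eta$, such that for small $\varepsilon$*
$$\frac{c\,\varepsilon^{-n/(2s)}}{\sqrt{\log(1/\varepsilon)}}\le\sup_{g\in\mathcal B_s}S(g,\varepsilon)\le C\,\varepsilon^{-n/(2s)}\log^2(1/\varepsilon).$$

## 4. Comparison with Previous Works

The closest result is Theorem 3 of Mehrabi et al. (2018). For a $\delta$-Lipschitz $\sigma$, weights bounded by $A$ and average width $\omega_f$, it gives
$$\operatorname{err}_{\sigma,\eta}(f,g)\le\|f_\sigma-g\|_\infty+\frac\eta\delta\Big((\delta A\omega_f+1)^{d_f}-1\Big).$$
This bound applies to every such network, but it certifies a small error only when $\eta$ is small too. Theorem 1 identifies exactly when a suitable choice of weights removes the second term.

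For strongly convex functions and activation functions with $t$ linear pieces, Mehrabi et al. (2018) prove that $\frac12\log_t\frac{\mu n}{16\varepsilon}$ units are necessary, improving on Liang and Srikant (2017). Their bound applies to $S(g,\varepsilon)$, because a quantized $\sigma$ is an admissible $\tilde\sigma$. Arguments that compare the at most $t^N$ linear regions of a network with the number needed cannot go beyond order $n\log(1/\varepsilon)$, since $O(\varepsilon^{-n/2})$ regions suffice for a $C^2$ function. Indeed, ReLU networks approximate $x\cdot x$ with $O(n\log(1/\varepsilon))$ units (Yarotsky, 2017). Theorem 4 gains a further logarithm and is tight.

For exact activation functions, no lower bound that grows with $1/\varepsilon$ can hold for all squashing functions. Maiorov and Pinkus (1999) built one for which $O(n)$ units approximate every continuous function to every accuracy. Theorem 2 shows that any positive mismatch removes this advantage. It can be viewed as a constant-overhead answer, in the robust setting, to the question of DasGupta and Schnitger (1993) about which activation functions simulate one another. Table 1 collects these comparisons.

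**Table 1.** Bounds for squashing functions.

| Quantity | Previous | This paper, $0<\eta<1/4$ |
|---|---|---|
| Error under mismatch | A term proportional to $\eta$ (Mehrabi et al.) | Arbitrarily small |
| Depth, non-affine Lipschitz $g$ | $1$ if $\eta=0$ (Hornik et al.) | $\Theta(\log(1/\varepsilon))$ |
| Size, strongly convex $g$ | $\Omega(\log(n/\varepsilon))$ (Mehrabi et al.) | $\Omega(n\log^2(1/\varepsilon))$, tight for quadratics |
| Size, unit ball of $C^s$ | Can be $O(n)$ if $\eta=0$ (Maiorov and Pinkus) | $\varepsilon^{-n/(2s)}$ up to logarithms |

Noise thresholds originate with von Neumann (1956), and exact thresholds are known for certain Boolean formulas with independently failing gates (Evans and Schulman, 2003). Maass and Orponen (1998) and Maass and Sontag (1999) study language recognition under analog noise. Zlokapa et al. (2022) simulate Boolean formulas with neurons subject to Gaussian noise and random failures. The errors in these works are random. Ours may be systematic, so averaging does not reduce them, and the output is a real number that must be far more precise than any unit. Park et al. (2026) study inexact activation functions in floating-point networks, where the domain is finite and the network may be chosen for the given implementation.

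Our constructions use the classical idea of correcting an imprecise element by feedback. Successive approximation with redundant digits, as in Lemma 6, is familiar from analog-to-digital conversion with imperfect quantizers (Daubechies et al., 2006). Lemma 7 uses the expansion of $x^2$ from Yarotsky (2017).

## 5. Analysis

Lemmas 2–4 lead to Propositions 1 and 2, which give Theorem 1. Lemmas 5–7 provide the constructions behind Theorem 2 and the upper bounds. Propositions 3 and 4 give the lower bounds on depth and size. The remaining deductions are collected at the end.

### 5.1 The threshold

**Lemma 2.** *The threshold $\eta^*(\sigma)$ is finite if and only if $\sigma$ is an affine function plus a bounded one. In that case the infimum defining it is attained.*

*Proof.* Adding an affine function does not change $J_\lambda$, which proves the "if" part. Conversely, suppose $J_\lambda(\sigma)<\infty$. With $u=(1-\lambda)a$ and $v=\lambda b$,
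$$\sigma(u+v)-\sigma(u)-\sigma(v)+\sigma(0)=\Delta_\lambda\sigma(a,b)-\Delta_\lambda\sigma(a,0)-\Delta_\lambda\sigma(0,b).$$
So the left side is bounded over all $u,v$. By the theorem of Hyers (1941), a continuous function with this property is within bounded distance of a linear function.

We may now assume that $\sigma$ is bounded. Let $\omega=\sup\sigma-\inf\sigma$, so that $J_\lambda\le\omega$. As $\lambda\to0$,
$$\Delta_\lambda\sigma\big(a,a+(b-a)/\lambda\big)\to\sigma(b)-\sigma(a).$$
Hence $J_\lambda=J_{1-\lambda}$ tends to $\omega$ at both ends of $(0,1)$. It is a supremum of continuous functions of $\lambda$, so it is lower semicontinuous and attains its infimum in $(0,1)$. ∎

**Proposition 1.** *If $J_\lambda(\sigma)\le2\eta$, then $\operatorname{err}_{\sigma,\eta}(f,g)\ge J_\lambda(g)/2$ for every network $f$.*

*Proof.* By Lemma 1 we may assume that $f$ computes $g$ within $\varepsilon$, and we must show $J_\lambda(g)\le2\varepsilon$. Take $x^0,x^1\in\mathcal R$ and $x^\lambda=(1-\lambda)x^0+\lambda x^1$. We build runs at these three inputs with $y^\lambda=(1-\lambda)y^0+\lambda y^1$.

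If this relation holds for the units before $j$, then $z_j^\lambda=(1-\lambda)z_j^0+\lambda z_j^1$. Put $e=\frac12\Delta_\lambda\sigma(z_j^0,z_j^1)$, so that $|e|\le\eta$, and set
$$y_j^0=\sigma(z_j^0)+e,\qquad y_j^1=\sigma(z_j^1)+e,\qquad y_j^\lambda=\sigma(z_j^\lambda)-e.$$
The relation then holds for unit $j$. Since $F$ is affine, the three outputs satisfy it too. Therefore $|\Delta_\lambda g(x^0,x^1)|\le2\varepsilon$. ∎

For the rest of this subsection assume $\eta<\eta^*(\sigma)$. For $\lambda,\lambda'\in(0,1)$, write $\lambda\rightsquigarrow\lambda'$ if for every $L\ge1$ there is a one-input network whose possible outputs are

- at least $0$ on $[0,L]$,
- at most $\lambda'$ on $[0,\lambda]$,
- at least $1$ on $[1,L]$.

**Lemma 3.** *We have $\lambda\rightsquigarrow\lambda'$ for all $\lambda,\lambda'\in(0,1)$.*

*Proof.* The identity map handles $\lambda\le\lambda'$. The relation is transitive by composition, because possible outputs on $[0,L]$ are bounded. It is enough to show that each $\lambda_0\in(0,1)$ has a $\delta>0$ with
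$$\lambda_0+\delta\rightsquigarrow\lambda_0-\delta.\tag{1}$$
Indeed, if $\lambda_0=\inf\{\lambda':\lambda\rightsquigarrow\lambda'\}$ were positive, then $\lambda\rightsquigarrow\lambda_0+\delta\rightsquigarrow\lambda_0-\delta$ would be a contradiction.

Choose $a,b$ with $|\Delta_{\lambda_0}\sigma(a,b)|>2\eta$. For a suitable sign and a suitable affine function $\ell$, the function $\tau(u)=\pm\sigma(a+(b-a)u)+\ell(u)$ satisfies
$$\tau(0)=\tau(1)=-\tau(\lambda_0)=\tfrac12|\Delta_{\lambda_0}\sigma(a,b)|>\eta.$$
From $u$, one hidden unit produces a value $w$ with $|w-\tau(u)|\le\eta$. By continuity there are $\gamma,\delta\in(0,1)$ such that, in every run,
$$w\ge\gamma\ \text{ for }u\in[0,\delta]\cup[1,1+\delta],\qquad w\le-\gamma\ \text{ for }|u-\lambda_0|\le2\delta.$$
These constants do not depend on $L$. Given $L$, we iterate the step $u\mapsto u+hw$ with a small $h>0$.

We first find an interval $I\supset[1,L+1]$, with left endpoint $1$, that this step maps into itself for all small $h$. If $\tau$ is bounded below on $[1,\infty)$, take $I=[1,\infty)$. Points of $[1,1+\delta]$ move to the right, and for small $h$ no point of $I$ moves left by more than $\delta$. Otherwise, choose $L'>L+1$ with $\tau(L')<-\eta$ and take $I=[1,L']$. Then $w$ is bounded on $I$ and points inward near both endpoints, so again a small $h$ works.

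Take $h$ so small that also $h|w|\le\delta$ on $[0,1]$. Then $[0,1]$ is mapped into $[0,1+\delta]$, so both $I$ and $[0,1]\cup I$ are invariant. Moreover,
$$u+hw\le\max(u-h\gamma,\ \lambda_0-\delta)\qquad\text{for }0\le u\le\lambda_0+\delta.$$
Performing $\lceil2\delta/(h\gamma)\rceil$ steps proves (1). ∎

**Lemma 4.** *For disjoint compact sets $A,B\subset\mathbb R^k$, there is a network whose possible outputs are at most $-1$ on $A$ and at least $1$ on $B$.*

*Proof.* Call a pair of compact sets *separable* if such a network exists. By rescaling, any positive gap between the two sets of outputs suffices, and the notion is symmetric.

Suppose $(A,B_i)$ is separable for $i=1,\dots,r$, and let $K$ be the union of all these sets. Shift and rescale the $i$th network so that its possible outputs lie in some $[0,L]$ on $K$, are at most some $\lambda<1$ on $A$, and are at least $1$ on $B_i$. Compose it with a network for $\lambda\rightsquigarrow1/(2r)$. The sum of the $r$ resulting networks is at most $1/2$ on $A$ and at least $1$ on $\bigcup_iB_i$. Thus $(A,\bigcup_iB_i)$ is separable.

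Now cover $A$ and $B$ by finitely many closed balls, so small that no ball of the first cover meets a ball of the second. Two disjoint closed balls are separated by an affine function. Apply the previous paragraph to each side in turn. ∎

**Proposition 2.** *For every continuous $g$ and every $\varepsilon>0$, some network computes $g$ within $\varepsilon$ on $\mathcal R$.*

*Proof.* Let $G=\|g\|_\infty$ and $K=\mathcal R\times[-G-\varepsilon,G+\varepsilon]$. By Lemma 4 there is a network $\Phi(x,u)$ whose possible outputs on $K$ are at least $1$ when $u\le g(x)-\varepsilon/2$, and at most $-1$ when $u\ge g(x)+\varepsilon/2$. Let $M$ bound their modulus on $K$, and put $h=\varepsilon/(2M)$. Using a fresh copy of $\Phi$ at each step, define
$$u_0=0,\qquad u_{k+1}=u_k+h\,\Phi(x,u_k).$$
If $|u_k-g(x)|\ge\varepsilon/2$, the step moves toward $g(x)$ by an amount between $h$ and $\varepsilon/2$. Otherwise it ends within $\varepsilon$ of $g(x)$. In both cases $(x,u_{k+1})\in K$ and
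$$|u_{k+1}-g(x)|\le\max\big(|u_k-g(x)|-h,\ \varepsilon\big).$$
Output $u_k$ for $k=\lceil G/h\rceil$. ∎

### 5.2 Constructions for squashing functions

From here on, $\sigma$ is a squashing function and $0<\eta<1/4$.

**Lemma 5.** *Let $\phi:\mathbb R\to\mathbb R$ be continuous with finite limits at $\pm\infty$, and let $\delta>0$. Some network computes $\phi$ within $\delta$ on all of $\mathbb R$.*

*Proof.* Choose $w_0<\dots<w_r$ so that $\phi$ oscillates by at most $\delta/2$ on each of the $r+2$ closed intervals into which these points cut $\mathbb R$. For $1\le i\le r$, take an increasing affine function $z_i(w)$ with $\sigma(z_i(w_{i-1}))\le1/12$ and $\sigma(z_i(w_i))\ge11/12$. Let $y_i$ be the output of a unit with input $z_i$.

Let $\psi:[-1,2]\to[0,1]$ be continuous, equal to $0$ below $1/3$ and to $1$ above $2/3$. In every run, $\psi(y_i)=0$ if $w\le w_{i-1}$ and $\psi(y_i)=1$ if $w\ge w_i$. Hence
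$$\phi(w_0)+\sum_{i=1}^r\big(\phi(w_i)-\phi(w_{i-1})\big)\psi(y_i)$$
is within $\delta/2$ of $\phi(w)$. Each $y_i$ lies in $[-1,2]$, so Proposition 2 lets us replace $\psi$ by a sufficiently accurate network. ∎

**Lemma 6.** *Let $\phi:\mathbb R^k\to\mathbb R$ be a fixed function built from finitely many affine maps and maxima. For $L\ge1$ and $\delta\le1/2$, a network of size $O(\log(L/\delta))$ computes $\phi$ within $\delta$ on $[-L,L]^k$.*

*Proof.* All the operations are Lipschitz and the maximum is positively homogeneous. So it suffices to compute $\max(\alpha_0,\beta_0)$ within $2^{-m}$ on $[-1,1]^2$ with $O(m)$ units.

Let $\chi$ be the function that clips its argument to $[-1,1]$. Compute $\chi$ within $1/4$ on $\mathbb R$ by Lemma 5, and the maximum within $1/4$ on $[-2,2]^2$ by Proposition 2. Together these give one fixed network $\Gamma(\alpha,\beta)$ that computes $\max(\chi(\alpha),\chi(\beta))=\chi(\max(\alpha,\beta))$ within $1/2$ on $\mathbb R^2$. Define
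$$c_j=\Gamma(\alpha_j,\beta_j),\qquad\alpha_{j+1}=2(\alpha_j-c_j),\qquad\beta_{j+1}=2(\beta_j-c_j).$$
By induction, $\max(\alpha_j,\beta_j)\in[-1,1]$ in every run. Since
$$\max(\alpha_0,\beta_0)=\sum_{j<m}2^{-j}c_j+2^{-m}\max(\alpha_m,\beta_m),$$
the sum on the right is the required output. ∎

**Lemma 7.** *A network of size $O(\log^2(1/\delta))$ computes $x^2$ within $\delta$ on $[0,1]$. A network of size $O(\log^2(L/\delta))$ computes $xy$ within $\delta$ on $[-L,L]^2$.*

*Proof.* Let $\theta(x)=2\min(x,1-x)$. On $[0,1]$ we have $x^2=x-\sum_{k\ge1}4^{-k}\theta^{\circ k}(x)$ (Yarotsky, 2017). Compute $\theta$ within $4^{-m}$ on $[-1,2]$ with $O(m)$ units, and chain $m$ copies. The $k$th iterate has error at most $(2^k-1)4^{-m}$, so it stays in $[-1,2]$. The series truncated after $m$ terms then has error at most $2\cdot4^{-m}$. Products follow by rescaling from $4xy=(x+y)^2-(x-y)^2$. ∎

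### 5.3 The lower bound on depth

**Proposition 3.** *If a network of depth $d$ computes $g$ within $\varepsilon$, then $\rho(g)\le\varepsilon/(2\eta)^d$. If it is layered, then $\rho(g)\le\varepsilon/(2\eta)$.*

*Proof.* Delete the units with no path to the output. Let $U$ be the set of hidden units that are reachable from an input and feed no hidden unit. Write $F=F'+\sum_{j\in U}a_jy_j$ and $\alpha=\sum_{j\in U}|a_j|$.

Fix a run of the other units. The errors of the units in $U$ can be chosen freely, so
$$\Big|F'+\sum_{j\in U}a_j\sigma(z_j)-g\Big|\le\varepsilon-\alpha\eta.$$
In particular $\alpha\le\varepsilon/\eta$. Since $|\sigma-\frac12|\le\frac12$,
$$\Big|F'+\frac12\sum_{j\in U}a_j-g\Big|\le\varepsilon+\alpha\Big(\frac12-\eta\Big)\le\frac\varepsilon{2\eta}.$$
Thus replacing the units of $U$ by the constant $1/2$ multiplies the error bound by $1/(2\eta)$, and it lowers the depth if the depth is positive. After at most $d$ such steps the output no longer depends on a reachable unit, and the network with activation $\sigma$ is an affine function.

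In a layered network, a reachable unit that feeds the output cannot also feed a hidden unit, since that would give a longer path. So one step suffices. ∎

### 5.4 The lower bound on size

A *step network* is a network with activation function $\mathbf 1[z\ge0]$. Its runs are defined as in Definition 3.

**Lemma 8.** *Let $t=\lceil1/\eta\rceil$. If $S(g,\varepsilon)\le N$, then some step network of size at most $tN$ satisfies $|F-g|\le\varepsilon$ on all its $(\eta/2)$-runs over $\mathcal R$.*

*Proof.* Choose $b_i$ with $\sigma(b_i)=(i-\frac12)/t$ for $1\le i\le t$. Then $\frac1t\sum_i\mathbf 1[z\ge b_i]$ is within $1/(2t)\le\eta/2$ of $\sigma(z)$. In the network given by Lemma 1, replace each unit by the average of these $t$ step units. Every $(\eta/2)$-run of the new network induces an $\eta$-run of the old one. ∎

Fix a step network of size $T\ge1$. Put $a=\eta/4$ and $q=n+T$, and write $v=(x,y)\in\mathbb R^q$. The *state* of unit $j$ at $v$ is $s_j(v)=\mathbf 1[z_j(v)\ge0]$. Define
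$$Y=\Big\{v:\ x\in[\tfrac14,\tfrac34]^n,\ |y_j-s_j(v)|\le a\text{ for all }j\Big\},\qquad E_0=\Big[-\frac aq,\frac aq\Big]^q.$$
We write $|\cdot|$ for the volume of a set. All sets below are semialgebraic, hence measurable. Integrating over $y_T,\dots,y_1$ in this order shows that $|Y|=2^{-n}(2a)^T$, and that the input $x$ of a uniform point of $Y$ is uniform on $[\frac14,\frac34]^n$.

A *body* is a compact convex subset of $\mathbb R^q$ with non-empty interior that is symmetric about the origin.

**Definition 4 (Live unit).** For a point $v$ and a body $E$, unit $j$ is *live* at $(v,E)$ if $s_j$ is not constant on $v+E$.

We will find a large set $A\subset Y$ and a body $E$ such that no unit is live at $(v,E)$ for $v\in A$, and $A$ fits in a moderate dilate of $E$. Strong convexity forces $E$ to be thin in the input directions, and then $A$ cannot be large. The next two lemmas control how much of $Y$ is lost in finding $A$.

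**Lemma 9.** *Let $A\subset Y$, let $E\subset E_0$ be a body, and let $0<\beta\le1$. If at most $\beta T$ units are live at $(v,E)$ for each $v\in A$, then*
$$|A+E|\le e\,(e/\beta)^{\beta T}\,|Y|.$$

*Proof.* Let $v'=(x',y')\in v+E$ with $v\in A$. Let $W$ be the set of units whose states at $v$ and $v'$ differ. It has at most $\beta T$ elements. The coordinate $y'_j$ is within $a(1+1/q)$ of $s_j(v')$ if $j\notin W$, and of $1-s_j(v')$ if $j\in W$. The input $x'$ lies in a fixed cube of side $\frac12(1+1/q)$.

For a given $W$, the same integration as for $Y$ shows that these conditions define a set of volume $(1+1/q)^q|Y|\le e|Y|$. The number of possible sets $W$ is at most $\beta^{-\beta T}(1+\beta)^T\le(e/\beta)^{\beta T}$. ∎

**Lemma 10.** *Let $E$ be a body.*

1. *If a non-zero linear form $\zeta$ has maximum $h$ on $E$, then $|E\cap\{|\zeta|\le\kappa h\}|\le q\kappa|E|$ for every $\kappa>0$.*
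2. *If $P$ is closed, convex and symmetric, and $A-A\subset P$, then $|A|\,|E|\le|A+E|\,|E\cap P|$.*

*Proof.* (1) Normalize $\zeta$ to unit length. By the Brunn–Minkowski inequality, the central section of $E$ orthogonal to $\zeta$ is the largest. Call its area $s$. The intersection has volume at most $2\kappa hs$, while $E$ contains a double cone of volume $2hs/q$.

(2) By Fubini's theorem, $|A|\,|E|=\int_{A+E}|E\cap(p-A)|\,dp$. Each set $p-A$ lies in a translate of $P$. By the Brunn–Minkowski inequality and symmetry, $|E\cap(w+P)|\le|E\cap P|$ for every $w$ (Anderson, 1955). ∎

**Proposition 4.** *Let $g$ be strongly convex on $[0,1]^n$ with parameter $\mu$, and let $m=\ln(1/\varepsilon)$ be large enough in terms of $n,\mu,\eta$. If a step network of size $T\ge1$ satisfies $|F-g|\le\varepsilon$ on all its $2a$-runs over $[0,1]^n$, then $T\ge c_0nm^2$ for an absolute constant $c_0>0$.*

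*Proof.* We may assume $T\le nm^2$. Let $I=\lfloor\log_2T\rfloor+1$. Both $I$ and $\ln q$ are $O(\ln m)$. For $1\le i\le I$ put
$$\ell_i=\frac m{8i^2},\qquad\Lambda_i=\Lambda_{i-1}+\ell_i,\qquad\text{where }\Lambda_0=\ln\frac{2q}a.$$
For large $m$ we have
$$\ell_i\ge2\big(\ln(2q)+i+1\big)\ \text{ for all }i\le I,\qquad\Lambda_I\le\frac m4+O(\ln m).\tag{2}$$

We construct sets $A_i\subset Y$ of positive volume and bodies $E_i\subset E_0$ such that:

- **(a)** for each $v\in A_i$, at most $2^{-i}T$ units are live at $(v,E_i)$;
- **(b)** $A_i-A_i\subset e^{\Lambda_i}E_i$.

Write $H_i=\ln(|Y|/|A_i|)$. The choice $A_0=Y$ satisfies (a) and (b), because $Y-Y\subset[-2,2]^q$. It has $H_0=0$.

*Construction of $A_i$ and $E_i$.* Start from $(A,E)=(A_{i-1},E_{i-1})$, and repeat the following round as long as possible. Find a unit $j$ for which
$$A'=\{v\in A:\ j\text{ is live at }(v,e^{-\ell_i}E)\}$$
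has volume at least $2^{-i-1}|A|$. Let $\zeta$ be the linear part of $z_j$, and let $h>0$ be its maximum on $E$. Replace $(A,E)$ by $(A',E\cap P)$, where
$$P=\{u:\ |\zeta(u)|\le2e^{-\ell_i}h\}.$$

Every $v\in A'$ has $|z_j(v)|\le e^{-\ell_i}h$, so $A'-A'\subset P$. Since $\Lambda_{i-1}\ge0$, the inclusion $A-A\subset e^{\Lambda_{i-1}}E$ is preserved. By Lemma 10(1), a round multiplies $|E|$ by at most $2qe^{-\ell_i}$.

We now bound the number of rounds. After $r$ rounds, let $P^*$ be the intersection of the slabs used. Then $A-A\subset P^*$ and $E=E_{i-1}\cap P^*$. Apply Lemma 10(2) to $A$, $E_{i-1}$ and $P^*$, and then Lemma 9 with $\beta=2^{1-i}$:
$$|A|\le(2qe^{-\ell_i})^r\,|A+E_{i-1}|\le(2qe^{-\ell_i})^r\exp\big(4i\,2^{-i}T\big)\,|Y|.$$
Here we used $\beta T\ge1$ and $\ln(e/\beta)\le i$. On the other hand, $|A|\ge2^{-(i+1)r}e^{-H_{i-1}}|Y|$. Comparing the two bounds and using (2) gives
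$$r\le\frac2{\ell_i}\big(H_{i-1}+4i\,2^{-i}T\big).\tag{3}$$

So the rounds come to an end. At that point, the average over $v\in A$ of the number of units live at $(v,e^{-\ell_i}E)$ is less than $2^{-i-1}T$. By Markov's inequality, this number is at most $2^{-i}T$ on at least half of $A$. Let $A_i$ be that part of $A$, and let $E_i=e^{-\ell_i}E$. Then (a) and (b) hold.

*Upper bound on $H_I$.* We have $H_i\le H_{i-1}+(i+1)r+1$. With $\xi_i=16i^2(i+1)/m$, inequality (3) gives
$$H_i\le(1+\xi_i)H_{i-1}+4i\,2^{-i}\xi_iT+1.$$
Since $\sum_{i\le I}\xi_i=O(\ln^4m/m)$, we have $\prod_{i\le I}(1+\xi_i)\le2$ for large $m$. Therefore
$$H_I\le C_0\frac Tm+2I,\qquad C_0=128\sum_{i\ge1}i^3(i+1)2^{-i}.\tag{4}$$

*Lower bound on $H_I$.* Fix $v=(x,y)\in A_I$. Since $2^{-I}T<1$, no unit is live at $(v,E_I)$. As $E_I\subset E_0$, every point of $v+E_I$ is then a $2a$-run with input in $[0,1]^n$.

Let $u\in E_I$, and let $u_x$ be its input part. The function $F$ is affine and is within $\varepsilon$ of $g$ at $v$ and at $v\pm u$. Hence
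$$\mu\|u_x\|_2^2\le g(x+u_x)+g(x-u_x)-2g(x)\le4\varepsilon.$$
By (b), the inputs of all points of $A_I$ lie in a cube of side $2e^{\Lambda_I}\sqrt{\varepsilon/\mu}$. The input of a uniform point of $Y$ is uniform on a cube of side $1/2$, so
$$e^{-H_I}\le\Big(4e^{\Lambda_I}\sqrt{\varepsilon/\mu}\Big)^n.$$
By (2), this means $H_I\ge nm/4-O(\ln m)$. Together with (4), it gives $T\ge nm^2/(5C_0)$ for large $m$. ∎

### Proofs of Theorems 1 and 2

Proposition 2 gives the first part of Theorem 1. If $\eta\ge\eta^*(\sigma)$, Lemma 2 provides a $\lambda$ with $J_\lambda(\sigma)\le2\eta$. By Proposition 1, the infimum of the errors can then vanish only if $J_\lambda(g)=0$. In that case, on any segment, the closed set where $g$ agrees with its chord contains the endpoints and a point strictly between any two of its points. It is therefore the whole segment, and $g$ is affine.

For Theorem 2, Lemma 5 gives a fixed $\sigma_2$-network, of some size $C$, whose $\eta_2$-runs compute $\sigma_1$ within $\eta_1$ on all of $\mathbb R$. Given a network with $\operatorname{err}_{\sigma_1,\eta_1}(f,g)\le\varepsilon$, apply Lemma 1 and replace each unit by a copy of this fixed network. Every $\eta_2$-run of the result induces an $\eta_1$-run of the original with the same output. Size and depth grow by a factor of at most $C$. ∎

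### Proofs of Theorems 3 and 4

Lemma 1 and Proposition 3 give the lower bounds of Theorem 3. For the upper bound, interpolate $g$ linearly on the standard triangulation of the grid of mesh $1/K$. Some $K=O(1/\varepsilon)$ gives error at most $\varepsilon/2$. The interpolant is
$$\sum_{k\in\{0,\dots,K\}^n}g(k/K)\,\phi(Kx-k),$$
where
$$\phi(x)=\max\big(0,\ 1-\max(0,x_1,\dots,x_n)+\min(0,x_1,\dots,x_n)\big).$$
Compute all the terms in parallel by Lemma 6, each within a small constant times $\varepsilon^{n+1}$. The depth is $O(\log(1/\varepsilon))$.

Lemma 8 and Proposition 4 give the lower bound of Theorem 4, since $t\le2/\eta$. For the upper bound, diagonalize the quadratic part of $g$. This writes $g$ as an affine function plus a linear combination of $n$ squares of affine functions with values in $[0,1]$. Apply Lemma 7 to each square, with accuracy $\varepsilon$ divided by a constant that depends on $g$. For small $\varepsilon$, this constant at most doubles the logarithm. ∎

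### Proofs of Corollaries 1 and 2

A continuous piecewise linear function on $[0,1]^n$ is a maximum of minima of finitely many affine functions (Ovchinnikov, 2002). Lemma 6 then gives the upper bound in Corollary 1, and Theorem 3 gives the lower bound. If $g\in C^2$ is not affine, then $g$ or $-g$ is strongly convex on some segment, and Theorem 4 with $n=1$ applies to the restriction. A polynomial takes a fixed number of products, each supplied by Lemma 7.

For the lower bound in Corollary 2, sums of disjoint bumps in $\mathcal B_s$ take arbitrary values $\pm2\varepsilon$ on a grid of $\Omega(\varepsilon^{-n/s})$ points. Suppose $N$ units suffice for all of them. By Lemma 8, the grid is shattered by the fully connected feedforward network of $tN+1$ threshold units, the last of which takes the sign of the output. A threshold network with $T\ge2$ units and $W$ parameters has VC dimension at most $2W\log_2(eT)$ (Baum and Haussler, 1989). Hence $N^2\log N=\Omega(\varepsilon^{-n/s})$, which gives the bound.

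For the upper bound, extend $g$ to a $2\pi$-periodic function with bounded $C^s$ norm. By Jackson's theorem, $g$ is within $\varepsilon/2$ of a trigonometric polynomial with bounded coefficients and with frequencies in $[-Q^2,Q^2]^n$, for an integer $Q=O(\varepsilon^{-1/(2s)})$. Write this polynomial as
$$\sum_{\|k\|_\infty\le Q}e^{\mathrm iQk\cdot x}\sum_{\|l\|_\infty\le Q}c_{k,l}\,e^{\mathrm il\cdot x},$$
and represent complex numbers by pairs of reals. Taylor polynomials give the numbers $e^{\pm\mathrm ix_j}$ to within any fixed power of $\varepsilon$, using $O(\log(1/\varepsilon))$ products. Each of the other $O(Q^n)$ exponentials is an earlier one multiplied by some $e^{\pm\mathrm ix_j}$ or $e^{\pm\mathrm iQx_j}$. The inner sums are affine and cost no units. The outer sum takes $O(Q^n)$ further products.

Since the exponentials have modulus $1$, all intermediate values and all factors by which errors grow are polynomial in $1/\varepsilon$. It therefore suffices to compute each product to within a fixed power of $\varepsilon$. By Lemma 7, the total size is $O(Q^n\log^2(1/\varepsilon))$. ∎
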